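# Large-Budget Law of LLM Test-Time Compute: A Short Proof Without Prices or Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that votes over several rollouts pays for its accuracy in tokens. Wang, Zhu and Hu (2026) studied this trade-off when the rollout count and the voting rule may both depend on the query. Their main theorem says that, under an entropic-risk budget, the best accuracy approaches its ceiling exponentially fast. The exponent is the smallest error decay per token among the solvable queries. Their proof uses exponential tilting, two Berry–Esseen estimates, a priced optimization for each query, the Laplace principle and duality. We give a short, self-contained proof that uses none of these. For one query, concatenating blocks of rollouts bounds the error in both directions, and compactness makes the lower bound uniform over voting rules. For the population, an equal token allowance attains the exponent, and Markov's inequality shows that no policy does better. The proof needs fewer hypotheses than the original and gives an explicit bound at finite budgets.

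## 1 Introduction

Sampling several rollouts and voting on their answers is a standard way to spend compute at test time (Wang et al., 2023). The vote may count rollouts equally or favor those with high scores (Taubenfeld et al., 2025). Wang et al. (2026) index these rules by a temperature, let a policy choose a temperature and a rollout count for each query, and determine how fast the optimal accuracy saturates as the token budget grows. This *large-budget law* is Theorem 3 in the conference-format version of their paper, whose numbering we follow, and Theorem 4 in the arXiv version.

**Prior proof through a dual price.** The only earlier proof we know is the original one. It puts a price on tokens, solves the priced problem for each query as the price vanishes, averages over queries, and converts the price back into a budget. Two kinds of uniformity are needed along the way. Uniformity over temperatures is proved by tilting and normal approximation. Uniformity over queries is assumed.

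**A direct argument.** The law concerns only an exponent, so changing the budget by a constant number of tokens is harmless. At this precision the entropic-risk constraint acts like a cap on the tokens of each query, and there is no allocation problem left to solve. The remaining difficulty is a lower bound on the error that holds at all temperatures at once. It follows from a simple observation: a wrong answer that leads in every block of rollouts also leads overall.

| Step | Wang et al. (2026) | This paper |
|---|---|---|
| Rate at one temperature | Chernoff bound, tilting, central limit theorem (Lemmas D.2–D.4) | Concatenating blocks |
| Inconsistent temperatures | Chung–Fuchs, Berry–Esseen (Theorem D.1, Lemma D.7) | Borel–Cantelli |
| Uniformity over temperatures | Berry–Esseen under the tilted law (Lemma D.5, Corollary D.1) | A finite subcover |
| Choice of counts | Priced optimization (Lemmas D.10–D.11, Proposition D.1) | Equal token allowance |
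| Averaging over queries | Assumed uniformity, Laplace principle, weak duality (Lemma D.12, Theorem D.2) | Markov's inequality |

Table 1: The ingredients of the two proofs.

Table 1 compares the two routes. We make two contributions.

First, we prove the large-budget law from the definitions, including the existence of the error rates in its statement. The whole proof is in Appendices A.1 and A.2. It invokes no large-deviation theorem and no lemma of the original paper.

Second, we obtain a stronger statement at no extra cost. Scores may have atoms, rollout costs may be unbounded, error rates may approach zero, and no uniformity over queries is assumed. The upper bound on the gap has no $o(1)$ term.

## 2 Voting under a Token Budget

This section recalls the model of Wang et al. (2026). We write $\mathbb N=\{1,2,\dots\}$ and use the conventions $\log 0=-\infty$ and $e^{-\infty}=0$.

### 2.1 Rollouts, votes and solvable queries

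A query $q\sim\mathcal Q$ has a correct answer $a^*(q)$ in a finite set $\mathcal A$. Given $q$, the rollouts $(\ell_i,\phi_i,a_i)\in\mathbb N\times[0,1]\times\mathcal A$ are i.i.d. Their coordinates are the length, the score and the answer. Temperatures range over $[0,\tau_{\max}]$, where $\tau_{\max}<\infty$.

**Definition 2.1** (Boltzmann weighted vote)**.** *The vote $\widehat a_\tau(n;q)$ is an answer that maximizes*

$$W_\tau(a,n;q):=\sum_{i=1}^n e^{\tau\phi_i}\,\mathbf 1\{a_i=a\},$$

*with ties broken by any measurable rule. Its accuracy is $V_\tau(n;q):=\mathbb P[\widehat a_\tau(n;q)=a^*(q)\mid q]$.*

**Definition 2.2** (Solvable queries)**.** *We call $\tau$ consistent for $q$ when $\widehat a_\tau(n;q)\to a^*(q)$ almost surely. A query is solvable if it has a consistent temperature, and $\mathcal C^{\rm ad}$ is the set of solvable queries.*

By bounded convergence, $\sup_{\tau,n}V_\tau(n;q)=1$ on $\mathcal C^{\rm ad}$.

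### 2.2 Policies and the entropic-risk budget

A policy draws a pair $(\tau,n)$ from a distribution that depends measurably on $q$, independently of the rollouts given $q$. Fix a risk parameter $\gamma>0$ and put

$$M(q):=\mathbb E[e^{\gamma\ell_1}\mid q]\in(1,\infty),\qquad \ell_\gamma(q):=\tfrac1\gamma\log M(q).$$

Thus $\ell_\gamma(q)$ is the risk-adjusted length of one rollout. A policy is *feasible at budget $b$* if

$$\mathbb E\big[e^{\gamma(\ell_1+\dots+\ell_n)}\big]=\mathbb E\big[e^{\gamma n\ell_\gamma(q)}\big]\le e^{\gamma b}.\tag{1}$$

Here the expectations include the query and the randomization of the policy. The frontier and its ceiling are

$$R^{\rm ad}(b):=\sup_{\text{policies feasible at }b}\mathbb E\big[V_\tau(n;q)\big],\qquad R^{\infty,\rm ad}:=\mathbb E\Big[\sup_{\tau,n}V_\tau(n;q)\Big].$$

We keep the measurability conventions of the original paper. The sets and functions that enter the theorem are measurable, and pointwise suprema of $V$ admit measurable $\eta$-maximizers for every $\eta>0$.

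## 3 The Large-Budget Law

### 3.1 How fast the error of one query decays

The error rate at a temperature, and the best rate of a solvable query, are

$$I_\tau(q):=\lim_{n\to\infty}-\tfrac1n\log\big(1-V_\tau(n;q)\big),\qquad I^{\rm ad}(q):=\sup_{\tau\text{ consistent for }q}I_\tau(q).\tag{2}$$

**Proposition 1** (Error bounds for one query)**.** *Let $q\in\mathcal C^{\rm ad}$.*

(i) *For every $\tau$, the limit $I_\tau(q)\in[0,\infty]$ exists, and*

$$1-V_\tau(n;q)\le|\mathcal A|\,e^{-nI_\tau(q)}\qquad\text{for all }n\in\mathbb N.$$

(ii) *For every real $\beta>I^{\rm ad}(q)$ there is $c>0$ such that*

$$1-V_\tau(n;q)\ge c\,e^{-\beta n}\qquad\text{for all }n\in\mathbb N\text{ and all }\tau\in[0,\tau_{\max}].$$

The prefactor in (i) is the same for all queries, so the bound can be averaged. The constant in (ii) depends on the query. This does no harm, because a lower bound on the gap needs only some set of hard queries with positive mass.

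### 3.2 How fast the frontier approaches its ceiling

**Assumption 1** (Finite cost)**.** *For almost every $q\notin\mathcal C^{\rm ad}$, a measurably chosen pair $(\widehat\tau_q,\widehat n_q)$ attains $\sup_{\tau,n}V_\tau(n;q)$, and*

$$b_0:=\tfrac1\gamma\log\mathbb E\Big[M(q)\,\mathbf 1\{q\in\mathcal C^{\rm ad}\}+M(q)^{\widehat n_q}\,\mathbf 1\{q\notin\mathcal C^{\rm ad}\}\Big]<\infty.$$

This is condition (L3) of Wang et al. (2026) together with $\mathbb E[M(q)]<\infty$. Without the latter, no policy is feasible at any budget.

**Theorem 1** (Large-budget law)**.** *Suppose that $\mathbb P[\mathcal C^{\rm ad}]>0$ and that Assumption 1 holds. Define the worst-case exchange rate*

$$r^{\rm ad}:=\operatorname*{ess\,inf}_{q\in\mathcal C^{\rm ad}}\frac{I^{\rm ad}(q)}{\ell_\gamma(q)}\in[0,\infty].$$

(i) *For every $b>b_0$,*

$$R^{\infty,\rm ad}-R^{\rm ad}(b)\le|\mathcal A|\,e^{-r^{\rm ad}(b-b_0)}.$$

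(ii) *For every real $s>r^{\rm ad}$ there is $c_s>0$ such that, for every $b>b_0$,*

$$R^{\infty,\rm ad}-R^{\rm ad}(b)\ge c_s\,e^{-sb}.$$

*Consequently,*

$$\lim_{b\to\infty}-\tfrac1b\log\big(R^{\infty,\rm ad}-R^{\rm ad}(b)\big)=r^{\rm ad}.\tag{3}$$

For (i), every solvable query receives about $b-b_0$ risk-adjusted tokens. For (ii), constraint (1) forces a fixed mass of the nearly hardest queries to receive at most $b+O(1)$ such tokens.

The original hypotheses imply Assumption 1 and $0<r^{\rm ad}<\infty$, so Theorem 1 contains the original law. Appendix A.3 checks this and gives a simple population that Theorem 1 covers and the original hypotheses exclude.

## 4 Related Work

**Voting and budget allocation.** The model and the law (3) are due to Wang et al. (2026). We also take three ideas from them: comparing the correct answer with each competitor through a random walk, freezing unsolvable queries at their best action, and reading (1) as a tail bound. They use the tail bound to motivate the constraint, and we use it in place of duality.

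Other work treats majority voting under budgets on the number of samples. Feng et al. (2025) study power-law error scaling, Liu et al. (2026) give a greedy allocation, and Li and Long (2026) derive a water-filling rule from exponential error bounds.

**Subadditivity in large deviations.** Our block argument is the classical one behind the lemma of Fekete (1923). Lanford (1973) brought it into large deviations, and Bahadur and Zabell (1979) developed it. The form used here, with full blocks followed by single favorable steps, appears in the short proof of Cramér's theorem by Cerf and Petit (2011). The finite-subcover step is the argument of Dini's theorem, whose subadditive variants are also known; see Finski (2022, Appendix A.2). Our contribution is to show that these elementary tools, together with an equal token allowance, prove the whole law.

## 5 Conclusion

The large-budget law follows from two error bounds for a single query and from Markov's inequality. The proof also shows that an equal token allowance for all solvable queries attains the optimal exponent. This policy still needs to know which queries are solvable and which actions suit them, and prices may improve on it at any finite budget.

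## A Proofs

### A.1 Proof for §3.1: concatenating blocks of rollouts

*Proof of Proposition 1.* Condition on $q$, and let $\mathcal A_q$ be the set of wrong answers that have positive probability. If $\mathcal A_q$ is empty, the error is zero and every rate is $\infty$, so (i) is trivial and (ii) is vacuous. Otherwise let $p:=\min_{a\in\mathcal A_q}\mathbb P[a_1=a]>0$.

For $a\in\mathcal A_q$, define

$$S_n^{a}(\tau):=W_\tau(a^*,n;q)-W_\tau(a,n;q),$$

$$u_n^{a}(\tau):=\mathbb P[S_n^{a}(\tau)\le0],\qquad v_n^{a}(\tau):=\mathbb P[S_n^{a}(\tau)<0].$$

The vote errs if some competitor has more weight than $a^*$. If it errs, then almost surely some $a\in\mathcal A_q$ has at least as much weight as $a^*$. Hence

$$\max_{a\in\mathcal A_q}v_n^{a}(\tau)\;\le\;1-V_\tau(n;q)\;\le\;\sum_{a\in\mathcal A_q}u_n^{a}(\tau).\tag{4}$$

**Step 1 (two block inequalities).** Fix $a$ and $\tau$ and drop them from the notation. The walk $S_n$ has i.i.d. increments, and a rollout that answers $a$ gives a strictly negative increment. We claim that for all $k,m,n\in\mathbb N$,

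$$v_n\ge p^{k}\,(v_k)^{n/k},\tag{5}$$

$$v_{mn+1}\ge p\,(u_n)^{m}.\tag{6}$$

For (5), split the $n$ rollouts into $\lfloor n/k\rfloor$ blocks of length $k$ and fewer than $k$ leftover rollouts. If every block has a negative sum and every leftover rollout answers $a$, then $S_n<0$. This event has probability at least $(v_k)^{\lfloor n/k\rfloor}p^k\ge(v_k)^{n/k}p^k$.

For (6), take $m$ blocks of length $n$ and one more rollout. If every block has a nonpositive sum and the last rollout answers $a$, then $S_{mn+1}<0$.

**Step 2 (the rate and the upper bound).** Put

$$J(\tau):=\inf_{a\in\mathcal A_q,\;k\in\mathbb N}\;-\tfrac1k\log v_k^{a}(\tau)\;\in\;[0,-\log p].$$

By (6) and the definition of $J$,

$$p\,(u_n)^m\le v_{mn+1}\le e^{-(mn+1)J(\tau)}.$$

Taking $m$-th roots and letting $m\to\infty$ gives $u_n\le e^{-nJ(\tau)}$. Combining this with (4) and (5), we obtain for all $a\in\mathcal A_q$ and all $k,n,\tau$

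$$p^{k}\,\big(v_k^{a}(\tau)\big)^{n/k}\;\le\;1-V_\tau(n;q)\;\le\;|\mathcal A|\,e^{-nJ(\tau)}.\tag{7}$$

Apply $-\frac1n\log$ to (7) and let $n\to\infty$. The right inequality shows that the lower limit is at least $J(\tau)$. The left one shows that the upper limit is at most $-\frac1k\log v_k^a(\tau)$ for every $(a,k)$, hence at most $J(\tau)$. So $I_\tau(q)$ exists and equals $J(\tau)$, and (7) gives (i).

**Step 3 (all temperatures at once).** If $J(\tau)>0$, the error probabilities in (7) are summable in $n$. By the Borel–Cantelli lemma $\tau$ is then consistent, so $J(\tau)\le I^{\rm ad}(q)$. This inequality also holds when $J(\tau)=0$.

Now let $\beta>I^{\rm ad}(q)$. Then $J(\tau)<\beta$ for every $\tau$, which means that the sets

$$U_{a,k}:=\{\tau\in[0,\tau_{\max}]:\ v_k^{a}(\tau)>e^{-\beta k}\},\qquad a\in\mathcal A_q,\ k\in\mathbb N,$$

cover $[0,\tau_{\max}]$.

Each $U_{a,k}$ is relatively open. Indeed, $S_k^a(\tau)$ is continuous in $\tau$, so $\tau_j\to\tau$ implies $\mathbf 1\{S_k^a(\tau)<0\}\le\liminf_j\mathbf 1\{S_k^a(\tau_j)<0\}$. By Fatou's lemma, $v_k^a$ is therefore lower semicontinuous.

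Take a finite subcover, and let $K$ be the largest $k$ that occurs in it. Every $\tau$ lies in some $U_{a,k}$ with $k\le K$, so the left inequality of (7) gives $1-V_\tau(n;q)\ge p^Ke^{-\beta n}$ for all $n$. This proves (ii). ∎

### A.2 Proof for §3.2: equal allowances and Markov's inequality

*Proof of Theorem 1.* The distance of a policy's accuracy from $R^{\infty,\rm ad}$ is the expectation of its *shortfall*

$$\sup_{\tau',n'}V_{\tau'}(n';q)-V_\tau(n;q).$$

The shortfall is always nonnegative, and it equals $1-V_\tau(n;q)$ on $\mathcal C^{\rm ad}$.

***Part (i).*** Let $t:=b-b_0>0$ and $\eta>0$. On an unsolvable query, use $(\widehat\tau_q,\widehat n_q)$, which has zero shortfall. On a solvable query, use the count

$$n(q):=\lceil t/\ell_\gamma(q)\rceil$$

and a temperature that maximizes $V_\tau(n(q);q)$ to within $\eta$.

On solvable queries $e^{\gamma n(q)\ell_\gamma(q)}\le e^{\gamma t}M(q)$, and on the others $M(q)^{\widehat n_q}\le e^{\gamma t}M(q)^{\widehat n_q}$. The cost in (1) is thus at most $e^{\gamma t}e^{\gamma b_0}=e^{\gamma b}$, so the policy is feasible.

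For almost every solvable query,

$$n(q)I^{\rm ad}(q)\ge r^{\rm ad}\,n(q)\ell_\gamma(q)\ge r^{\rm ad}t.$$

Taking the infimum over consistent temperatures in Proposition 1(i), we see that its shortfall is at most $|\mathcal A|e^{-r^{\rm ad}t}+\eta$. Average over $q$ and let $\eta\downarrow0$.

***Part (ii).*** Fix $s>r^{\rm ad}$ and define the measurable function

$$c(q):=\inf_{n\in\mathbb N}\;e^{sn\ell_\gamma(q)}\Big(1-\sup_\tau V_\tau(n;q)\Big).$$

By the definition of $r^{\rm ad}$, the solvable queries with $I^{\rm ad}(q)<s\ell_\gamma(q)$ have positive mass. On each of them $c(q)>0$, by Proposition 1(ii) with $\beta=s\ell_\gamma(q)$. Hence the mass of

$$E_\delta:=\{q\in\mathcal C^{\rm ad}:c(q)\ge\delta\}$$

has a positive limit as $\delta\downarrow0$. Fix $\delta>0$ with $\mathbb P[E_\delta]\ge2\delta$, and put $d:=\frac1\gamma\log\frac1\delta$. Neither number depends on $b$.

Consider any policy feasible at $b$, possibly randomized. By (1) and Markov's inequality,

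$$\mathbb P\big[n\ell_\gamma(q)>b+d\big]\le e^{-\gamma d}=\delta.$$

So with probability at least $\delta$, both $q\in E_\delta$ and $n\ell_\gamma(q)\le b+d$ hold. On this event the shortfall is at least $c(q)e^{-sn\ell_\gamma(q)}\ge\delta e^{-s(b+d)}$. Since the policy was arbitrary,

$$R^{\infty,\rm ad}-R^{\rm ad}(b)\ge\delta^2e^{-sd}\,e^{-sb}.$$

***The limit.*** By (i), the lower limit in (3) is at least $r^{\rm ad}$. By (ii), the upper limit is at most $s$ for every $s>r^{\rm ad}$. This proves (3). ∎

### A.3 Comparison with the original statement

Besides $\mathbb P[\mathcal C^{\rm ad}]>0$ and atomless score laws, Wang et al. (2026) assume the following.

- (L1) $1<m_-\le M(q)\le m_+<\infty$ almost everywhere.
- (L2) $\operatorname{ess\,inf}_{\mathcal C^{\rm ad}}I^{\rm ad}>0$.
- (L3) Unsolvable queries attain their best accuracy at finite counts $\widehat n_q$, with $\mathbb E[M(q)^{\widehat n_q}\mathbf 1\{q\notin\mathcal C^{\rm ad}\}]<\infty$.
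- (L4) The small-price asymptotics of the priced problem hold uniformly over solvable queries.
- Nondegeneracy, written there as $\alpha^{\rm ad}_{\min}<1$: the rate $I^{\rm ad}$ is finite on a positive mass of solvable queries.

Conditions (L1) and (L3) give Assumption 1. Conditions (L1) and (L2) give $r^{\rm ad}>0$, and nondegeneracy gives $r^{\rm ad}<\infty$. For such $r^{\rm ad}$, (3) is equivalent to

$$R^{\infty,\rm ad}-R^{\rm ad}(b)=e^{-r^{\rm ad}b\,(1+o(1))},$$

which is their theorem in full.

**Example A.1** (A population outside the original hypotheses)**.** Take two answers, one-token rollouts, and scores uniform on $[0,1]$ and independent of the answers. Thus $M=e^\gamma$. Let the probability $x$ of the wrong answer be uniform on $(0,1/3]$ across queries. At $\tau=0$ the error is at most $e^{-n/18}$ by Hoeffding's inequality, and at every temperature it is at least $x^n$. So all queries are solvable, and Theorem 1 applies with $0<r^{\rm ad}<\infty$.

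However, (L4) fails. Fix a small price $\lambda>0$, and consider the count that minimizes $1-V_\tau(n;q)+\lambda M^n$ at a rate-maximizing temperature. Part (b) of (L4) requires, in particular, that the logarithm of the error at this count be essentially bounded over queries. When $x<\lambda(M^2-M)$, the minimizing count is $1$ and the error is $x$. But $\log x$ is not essentially bounded on this set.

**Remark 1** (The moment formula for the rate)**.** The original theorem is stated with the rates (2), and so is Theorem 1. The original appendix also expresses these rates through moment-generating functions. That expression plays no part in our proof, but it is easily recovered. Cramér's theorem states that, for i.i.d. real $X_i$,

$$\tfrac1n\log\mathbb P[X_1+\dots+X_n\le0]\to\inf_{\theta\le0}\log\mathbb E[e^{\theta X_1}]$$

(Cerf and Petit, 2011). By (4), and by (6) with $m=1$, the error after $n\ge2$ rollouts lies between $p\max_a u_{n-1}^a(\tau)$ and $\sum_a u_n^a(\tau)$. Hence, when $\mathcal A_q\ne\emptyset$,

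$$I_\tau(q)=\min_{a\in\mathcal A_q}\Big(-\inf_{\theta\le0}\log\mathbb E\big[e^{\theta S_1^a(\tau)}\mid q\big]\Big).$$
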